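# A Short Proof of the Corner-wave Theorem for Multi-level Trust in Privacy Preserving Data Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Multi-Level Trust Privacy Preserving Data Mining (MLT-PPDM), a data owner releases several noisy copies of the same data, and data miners may pool them. Li, Chen, Li and Zhang proved that if the noise covariance has a *corner-wave* pattern, then the pooled copies allow no better linear reconstruction than the least perturbed one. Their proof inverts the full noise covariance matrix. The shortest alternative we know reduces the problem to one copy by post-processing, and then solves the one-copy problem.

We give a proof that needs neither the inverse nor the reduction. One line shows that the error left by the natural estimate from the least perturbed copy is uncorrelated with every copy, and Pythagoras' theorem finishes the argument. The proof also covers singular data covariance, equal noise levels and non-Gaussian noise. Read backwards, it shows that the corner-wave pattern is necessary.

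## 1 Introduction

Additive perturbation protects individual records by adding random noise before they are released for mining [2], [3]. When the recipients are trusted to different degrees, the owner releases one copy per trust level. A single party can then come to hold several copies, for example in these two ways.

- A hospital gives a lightly perturbed table to its own analysts and publishes a heavily perturbed one. The analysts can read both.
- Two outside buyers obtain copies of different quality and exchange them.

Combining copies to filter out the noise is called a *diversity attack*. The main theorem of Li, Chen, Li and Zhang [1, Theorem 4] states that linear diversity attacks gain nothing if the covariance of any two noise vectors equals the covariance matrix of the smaller one. In this paper, we show that this theorem takes no more work for many copies than for one.

### 1.1 Contributions

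- We prove the theorem of [1] at full strength, including its exact error formula, from one covariance computation. The proof is in Appendix A and invokes no earlier result.
- We weaken the hypotheses. Only first and second moments are used, and no matrix has to be invertible.
- We obtain the converse from the same computation: no other noise covariance meets the privacy goal.

### 1.2 Related Work

Earlier arguments for results of this kind fall into two categories.

The first is *matrix inversion*. The proof in [1, Appendix E] starts from the general formula for the best linear estimate and writes the error covariance as $[K_X^{-1}+H^TK_{\mathbb Z}^{-1}H]^{-1}$, where $H$ is a stack of identity matrices. It then finds the block tridiagonal inverse of the noise covariance $K_{\mathbb Z}$, sums its blocks, and compares the result with the one-copy errors.

The second is *post-processing*: each noisier copy is the best copy plus fresh noise. This idea already appears as intuition in [1, Sections 4.3 and 5.2.2]. Xiao, Tao and Chen [4] obtain collusion resistance for uniform perturbation. In differential privacy, the idea underlies the work of Gupte and Sundararajan [5], Koufogiannis, Han and Pappas [6], and Whitehouse et al. [7].

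The closest recent treatments are those of Andersson et al. [8, Corollary 3.5 and Lemma 4.2] and Wang et al. [9, Theorem 4.1]. They concern other privacy measures and do not compute the reconstruction error. Adapting their argument gives the simplest proof of the theorem of [1] that we know from earlier work. It has three steps:

1. Show that the differences between the other copies and the best copy are independent of, or at least uncorrelated with, the data and the best copy.
2. Split an attack into a part that uses the best copy and a part that uses the differences, and show that the second part only adds error.
3. Solve the one-copy problem to obtain the value of the error.

Our proof performs only the third step. The textbook verification for one copy turns out to work verbatim for all copies at once.

The tool is the classical orthogonality principle [10], which [1, Appendix A] also uses to derive the general estimation formula. We apply it to check a candidate and never need that formula. The covariance condition is also familiar in statistics. An efficient estimator is uncorrelated with its difference from a competitor [11, Lemma 2.1], and the same condition decides when the optimal combination of two forecasts puts all weight on one of them [12]. We claim no new principle. Our contribution is the direct application to this theorem, which we have not seen written down.

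### 1.3 Paper Layout

Section 2 fixes notation and Section 3 states the problem. Section 4 shows the idea on two scalar copies. Section 5 gives the general results, whose proofs are in the appendices. Section 6 concludes.

## 2 Preliminaries

All random vectors have finite second moments, and $\|\cdot\|$ is the Euclidean norm. The *distortion* between random vectors $U$ and $V$ in $\mathbb R^N$ is

$$\mathcal D(U,V)=\frac1N\,E\|U-V\|^2 .$$

The *Linear Least Squares Error* (LLSE) estimate of $X$ from an observation $W$, written $\hat X(W)$, minimizes $\mathcal D(X,G)$ over all affine functions $G=AW+b$ with deterministic $A$ and $b$. This is the definition used in [1, Section 2.3 and Appendix A].

## 3 Problem Formulation

### 3.1 Problem Settings

The data $X\in\mathbb R^N$ has an arbitrary distribution with mean $\mu_X$ and covariance $K_X$. The owner releases

$$Y_i=X+Z_i,\qquad i=1,\dots,M,$$

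where

$$E[Z_i]=0,\qquad E[(X-\mu_X)Z_i^T]=0,\qquad E[Z_iZ_i^T]=\sigma_i^2K_X. \tag{1}$$

We number the copies so that $0\le\sigma_1^2\le\dots\le\sigma_M^2$. We write $\mathbb Y$ for the stack of all copies, and $\mathbb Y_C$ for the stack of those with indices in $C$.

The setting of [1] is the special case in which the noise is jointly Gaussian and independent of $X$, and the $\sigma_i^2$ are distinct.

### 3.2 Threat Model

As in [1], the adversary knows all means and covariances, and mounts a *linear attack*

$$G=b+\sum_j A_jY_j$$

on the copies it holds. Here $b$ is any vector and the $A_j$ are any $N\times N$ matrices.

### 3.3 Privacy Goal

The privacy goal of [1] is that every nonempty $C\subseteq\{1,\dots,M\}$ satisfies

$$\mathcal D(X,\hat X(\mathbb Y_C))=\min_{i\in C}\mathcal D(X,\hat X(Y_i)). \tag{2}$$

The owner is free to choose the cross-covariances $E[Z_iZ_j^T]$.

## 4 Case Study

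### 4.1 An Illustrative Case

We borrow the noise levels of the example in [1]. Let $X$ be a scalar with mean $0$ and variance $1$, and let $\sigma_1^2=1$ and $\sigma_2^2=4$. Put $c=E[Z_1Z_2]$.

The estimate $Y_1/2$ leaves the residual $R=(X-Z_1)/2$, whose mean square is $1/2$. Its correlations with the two copies are

$$E[RY_1]=0,\qquad E[RY_2]=\frac{1-c}{2}.$$

### 4.2 Two False Starts

The two designs rejected in [1] both leave $R$ correlated with $Y_2$.

With independent noise, $c=0$ and $E[RY_2]=1/2$. The attack $(4Y_1+Y_2)/9$ lowers the error to $4/9$.

With proportional noise $Z_2=2Z_1$, we have $c=2$ and $E[RY_2]=-1/2$. The attack $2Y_1-Y_2$ recovers $X$ exactly.

### 4.3 Proposed Solution

For $c=1$, the residual is orthogonal to both copies and to the constants. Any linear correction to $Y_1/2$ then adds its own mean square to the error. The general proof consists of this observation.

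## 5 Solution to General Cases

### 5.1 Corner-wave Noise Is Sufficient

The noise has the *corner-wave property* [1] if

$$E[Z_iZ_j^T]=\sigma^2_{\min(i,j)}K_X\qquad\text{for all } i,j. \tag{3}$$

The following statement contains [1, Theorem 4].

**Theorem 1.** *If (1) and (3) hold, then*

$$\mathcal D(X,\hat X(\mathbb Y))=\min_{1\le i\le M}\mathcal D(X,\hat X(Y_i))=\frac{\sigma_1^2}{1+\sigma_1^2}\cdot\frac{\operatorname{Tr}(K_X)}{N}.$$

*Proof.* See Appendix A.

*Remark.* Every proof of Theorem 1 must cover $M=1$. Ours is the usual proof of that case, with $Y_1$ replaced by $Y_j$ in one line. It uses only the first block row of (3).

**Corollary 1.** *If (1) and (3) hold, then so does the privacy goal (2).*

*Proof.* The copies indexed by $C$, renumbered in order, again satisfy (1) and (3). Apply Theorem 1 to them. ∎

### 5.2 Corner-wave Noise Is Necessary

**Theorem 2.** *If (1) holds and (2) holds for every two-element set $C$, then (3) holds.*

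*Proof.* See Appendix B.

*Remark.* Once the noise levels are fixed, the privacy goal therefore determines the whole noise covariance. Moreover, protection against pairs of linear attackers implies protection against linear coalitions of any size.

### 5.3 The Role of Gaussian Noise

Like the theorem of [1], our results concern linear attacks. For jointly Gaussian noise independent of $X$, post-processing additionally shows that pooling does not help nonlinear attacks [8]. Under (1) and (3) alone, that further conclusion is false.

**Example.** Let $X$ be a standard Gaussian scalar and let $Z_1$ be an independent uniform sign. Using an independent coin, set $Z_2=3Z_1$ with probability $1/3$, and $Z_2=0$ otherwise. Then $E[Z_1^2]=E[Z_1Z_2]=1$ and $E[Z_2^2]=3$, so Theorem 1 applies and the best linear attack has error $1/2$. However, $Y_2-Y_1$ equals either $2Z_1$ or $-Z_1$, so it reveals $Z_1$ and hence $X$. □

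Thus Theorem 1 holds even when the noisier copy is not a post-processing of the better one. The example also shows that a data owner still has good reason to use Gaussian noise.

## 6 Conclusion and Future Work

The corner-wave theorem follows from a single cancellation: the residual of the least perturbed copy is uncorrelated with every copy. This cancellation gives the optimal attack, its error, the absence of diversity gain and the converse.

By Theorem 2, an owner who cannot realize (3) exactly, for instance because of rounding, must concede some diversity gain. It would be useful to know how small that gain can be kept under such constraints.

## Appendix A: Proof of Theorem 1

Since attacks may include a constant, we can subtract $\mu_X$ from $X$ and from every copy, and assume $\mu_X=0$. Put

$$s=\sigma_1^2,\qquad L=\frac{Y_1}{1+s},\qquad R=X-L=\frac{sX-Z_1}{1+s}.$$

Then $E[R]=0$, and by (1) and (3), for every $j$,

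$$(1+s)\,E[RY_j^T]=E[(sX-Z_1)(X+Z_j)^T]=sK_X-sK_X=0.$$

Hence every linear attack $V=b+\sum_jA_jY_j$ satisfies $E[R^TV]=\sum_j\operatorname{Tr}(A_jE[Y_jR^T])=0$. For any linear attack $G$, taking $V=L-G$ gives

$$E\|X-G\|^2=E\|R\|^2+E\|L-G\|^2\ \ge\ E\|R\|^2 .$$

So no linear attack, whether on all copies or on a single one, does better than $L$. Since $L$ uses only $Y_1$, both $\mathcal D(X,\hat X(\mathbb Y))$ and $\min_i\mathcal D(X,\hat X(Y_i))$ equal $E\|R\|^2/N$. Finally, taking $V=L$ gives

$$E\|R\|^2=E[R^TX]=\frac{s}{1+s}\operatorname{Tr}(K_X). \qquad\blacksquare$$

## Appendix B: Proof of Theorem 2

Assume again that $\mu_X=0$. Fix $i<j$, and put $L=Y_i/(1+\sigma_i^2)$ and $R=X-L$.

Appendix A with $M=1$ shows that $L$ is the best linear attack on $Y_i$. It also shows that the one-copy error is nondecreasing in the noise level. Therefore (2) for $C=\{i,j\}$ says that no linear attack on $(Y_i,Y_j)$ does better than $L$.

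Let

$$B=E[RY_j^T]=\frac{\sigma_i^2K_X-E[Z_iZ_j^T]}{1+\sigma_i^2}.$$

For real $t$, the attack $L+tBY_j$ has mean square error

$$E\|R-tBY_j\|^2=E\|R\|^2-2t\operatorname{Tr}(BB^T)+t^2E\|BY_j\|^2 .$$

If $B\ne0$, this is less than $E\|R\|^2$ for small $t>0$, a contradiction. Hence $E[Z_iZ_j^T]=\sigma_i^2K_X$. Transposing gives (3) for $i>j$, and the case $i=j$ is part of (1). ∎
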